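\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
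\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{center}
{\LARGE Exact Convex Relaxations of Mesh-Independent Order\\[0.3em] for Quasi-Isolated Gross--Pitaevskii Ground States}\\[1.5em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how global minimality can be proved for phase-invariant Gross--Pitaevskii energies on bounded domains in two and three dimensions. The quartic interaction is assumed to be a sum of squares, which covers repulsive rotating and spin--orbit coupled condensates of any interaction strength. After fixing the phase and an a priori energy bound, we introduce a hierarchy of convex sum-of-squares relaxations. We prove that, if all ground states are quasi-isolated, then one fixed order of the hierarchy is exact for the continuous problem and for all sufficiently fine Galerkin discretizations. For local interactions and finite elements, the global minimum is then the value of a semidefinite program whose matrix dimension grows linearly with the number of elements. If the ground state is unique up to phase and the energy grows quadratically away from it with constant $\gamma$, then order $O(\gamma^{-1/2})$ suffices for a nondegenerate choice of phase, and the dual program returns the ground state. A seven-component example shows that the exponent $1/2$ is optimal and that quasi-isolation cannot be omitted. Without any nondegeneracy, the error at order $r$ is $O(r^{-2})$, uniformly in the mesh.
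\end{abstract}

\section{Introduction}
We consider the minimization of quartic energies $E$ over normalized, complex-valued functions with one or several components, where $E$ does not change under a global rotation of the phase. The minimizers are called ground states and solve a nonlinear eigenvalue problem $E'(\bfu)=\lambda\mathcal{I}\bfu$. Every other stationary state solves the same equation. The question of this paper is how a ground state can be told apart from a state that is only locally minimal.

The main examples are Gross--Pitaevskii models of Bose--Einstein condensates; see~\cite{HJ25} for a survey of numerical methods. For one repulsive component without rotation, the answer is known. The ground state is the positive eigenfunction, and $\lambda$ is the lowest eigenvalue of the operator obtained by freezing its density~\cite{CCM10}. This is often called the \emph{aufbau principle}, and there are iterations that converge globally to this state~\cite{HeP20,LZZ26}. With rotation or spin--orbit coupling, positivity is lost. The convex relaxation behind the aufbau principle can then lie strictly below the ground state energy~\cite{Sei03}, and convergence theorems for iterative methods are either local or lead to an unspecified stationary state.

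Our starting point is the work of Henning and Huynh~\cite{HH26} on the $J$-method of~\cite{JKM14,AHP20}. They assume that the ground state is \emph{quasi-isolated}~\cite{HY25}, that is, nondegenerate apart from the phase. They show that $\lambda$ is then the lowest eigenvalue of the Jacobian operator $\mathcal{J}(\bfu)$ and has multiplicity exactly two, and they prove local convergence by fixing the phase. For spin--orbit coupled condensates they check the corresponding spectral gap numerically. Such a test sees only a neighbourhood of the computed state, and it is passed by every nondegenerate local minimizer. We show that the same hypothesis also has a global consequence.

After discretization, $E$ is a polynomial, and global lower bounds are provided by the sum-of-squares hierarchy of Lasserre and Parrilo~\cite{Las01,Par03}. Semidefinite relaxations were applied to discretized condensates in~\cite{HJLW16}. For a fixed polynomial problem with a ball constraint and nondegenerate minimizers, the hierarchy becomes exact at a finite order, by results of Scheiderer, Marshall and Nie~\cite{Sch03,Mar09,Nie14}. These results do not control the order when the number of variables grows. The error bound of Fang and Fawzi~\cite{FF21} on the sphere requires an order at least proportional to that number. For discretized integral functionals, Fantuzzi and Fuentes~\cite{FaFu24} prove convergence as the mesh is refined and the order is increased. We are not aware of an earlier result that gives exactness at an order independent of the mesh for condensates that violate the aufbau principle.

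We prove such a result for quartic interactions that are sums of squares. If all ground states are quasi-isolated, a relaxation of fixed order is exact on all sufficiently fine meshes and for the continuous problem (Theorem~\ref{thm:exact}). High polynomial degrees are needed only in finitely many coarse variables, whose number is determined by a priori bounds. For a ground state that is unique up to phase, we bound the order by a multiple of $\gamma^{-1/2}$, where $\gamma$ is the constant of quadratic growth of the energy (Theorem~\ref{thm:order}). This exponent is optimal (Theorem~\ref{thm:sharp}). We do not know of this sharp bound even for polynomials in a fixed number of variables. As a consequence, one algebraic identity is necessary and sufficient for a state to be the unique ground state and to be quasi-isolated (Conclusion~\ref{concl:char}). The constants in our estimates are large, and we make no claim of practical efficiency. Section~\ref{sec:appl} applies the results to spin--orbit coupled and rotating condensates.

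\section{Mathematical setting}\label{sec:setting}
Let $V:=H^1_0(\D,\C^N)$, regarded as a real Hilbert space. Its elements are written in boldface. We set $(\bfv,\bfw):=\Re\int_\D\bfv\cdot\overline{\bfw}$, $\|\bfv\|^2:=(\bfv,\bfv)$, $\mathcal I\bfv:=(\bfv,\cdot)$ and
\[
\Sph:=\{\bfv\in V:\|\bfv\|=1\},\qquad T_{\bfu}\Sph:=\{\bfw\in V:(\bfu,\bfw)=0\}.
\]
Subspaces are closed. Subspaces, linear maps and polynomials are real unless they are called complex.

\subsection{The energy}
We make the following assumptions throughout.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} The set $\D$ is a bounded Lipschitz domain in $\R^d$, where $d=2$ or $d=3$.
\item\label{A2} The bilinear form $a$ on $V$ is symmetric, bounded and coercive. The norm $\|\bfv\|_a:=a(\bfv,\bfv)^{1/2}$ is invariant under $\bfv\mapsto e^{\ci\omega}\bfv$.
\item\label{A3} The map $Q$ is bounded, symmetric and bilinear on $L^4(\D,\C^N)$, with values in a real Hilbert space $\W$. With $Q(\bfv):=Q(\bfv,\bfv)$, the norm $\|Q(\bfv)\|_\W$ is invariant under $\bfv\mapsto e^{\ci\omega}\bfv$.
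\end{enumerate}
The energy is
\begin{equation}\label{eq:E}
E(\bfv):=\tfrac12\|\bfv\|_a^2+\tfrac14\|Q(\bfv)\|_\W^2 .
\end{equation}
The model case is $Q(\bfv)=\sqrt\beta\,|\bfv|^2$ with $\beta\ge0$. The quartic term need not be convex. A form $a$ that only satisfies a G\r{a}rding inequality is covered as well, since adding a multiple of $\|\bfv\|^2$ changes $E$ by a constant on $\Sph$.

For a subspace $U\ne\{\mathbf0\}$ of $V$ we put
\[
E_U:=\min_{\Sph\cap U}E
\]
and call the minimizers the \emph{ground states in $U$}. For $U=V$ we simply speak of ground states. Since $V$ embeds compactly into $L^4$, every minimizing sequence has a subsequence that converges weakly to a minimizer, and along which the quartic term converges. Then the norms $\|\cdot\|_a$ converge too, so the subsequence converges strongly in $V$.

We fix a number $R$ with $R^2>8E_V$. It can be obtained from any trial state. A subspace $U$ is \emph{admissible} if $8E_U\le R^2$. Its ground states then satisfy $\|\bfu\|_a\le R/2$. By the \emph{data} we mean $\D$, $N$, $R$, a bound for $Q$, and the continuity and coercivity constants of $a$. Subspaces $U_h\subset U$ \emph{approximate} $U$ if $\dist_a(\bfv,U_h)\to0$ as $h\to0$ for every $\bfv\in U$.

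\subsection{Stationary states and quasi-isolation}
Define
\[
\lambda(\bfv):=\langle E'(\bfv),\bfv\rangle=\|\bfv\|_a^2+\|Q(\bfv)\|_\W^2 .
\]
A state $\bfu\in\Sph\cap U$ is \emph{stationary in $U$} if
\begin{equation}\label{eq:stat}
a(\bfu,\bfw)+(Q(\bfu),Q(\bfu,\bfw))_\W=\lambda(\bfu)\,(\bfu,\bfw)\qquad\text{for all }\bfw\in U .
\end{equation}
At a ground state $\bfu$, the constrained Hessian $E''(\bfu)-\lambda(\bfu)\mathcal I$ is nonnegative on $T_{\bfu}\Sph$ and has $\ci\bfu$ in its kernel. As in~\cite{HY25,HH26}, the state $\bfu$ is called \emph{quasi-isolated} if this form is positive definite on $T_{\bfu}\Sph\cap T_{\ci\bfu}\Sph$. Equivalently, its kernel on $T_{\bfu}\Sph$ is $\R\ci\bfu$. The following assumption is made only where stated.
\begin{enumerate}[resume,label={(A\arabic*)}]
\item\label{A4} Every ground state is quasi-isolated.
\end{enumerate}

\noindent\textbf{Fixing the phase.}
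For a complex subspace $W\subset V$ and $\bff\in L^2(\D,\C^N)$ let
\[
W^{\bff}:=\{\bfv\in W:(\bfv,\ci\bff)=0\}.
\]
The condition says that $\int_\D\bfv\cdot\overline{\bff}$ is real. Every element of $W$ can be rotated into $W^{\bff}$, so $E_{W^{\bff}}=E_W$.

\section{Convex relaxations}\label{sec:relax}
\subsection{The aufbau certificate}
For $\bfu\in\Sph$ let $\langle\mathcal A(\bfu)\bfv,\bfw\rangle:=a(\bfv,\bfw)+(Q(\bfu),Q(\bfv,\bfw))_\W$. In the model case this is the operator with frozen density. For all $\bfv\in\Sph$ we have
\begin{equation}\label{eq:aufbau}
E(\bfv)-E(\bfu)=\tfrac12\langle(\mathcal A(\bfu)-\lambda(\bfu)\mathcal I)\bfv,\bfv\rangle+\tfrac14\|Q(\bfv)-Q(\bfu)\|_\W^2 .
\end{equation}
If $\lambda(\bfu)$ is the lowest eigenvalue of $\mathcal A(\bfu)$, both terms are squared norms, and $\bfu$ is a ground state. We generalize this certificate by allowing its coefficients to depend polynomially on a coarse part of $\bfv$.

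\subsection{The relaxation of order $r$}
Cover $\R^d$ by a grid of cubes of side $H\le1$ and extend all functions by zero outside $\D$. Let $Y\subset V$ consist of the functions with mean zero on every cube. Its codimension $m$ is $O(H^{-d})$. The Poincar\'e inequality on each cube and the Gagliardo--Nirenberg inequality give
\begin{equation}\label{eq:small}
\|\bfy\|+\|\bfy\|_{L^4}\le C H^{1-d/4}\|\bfy\|_a\qquad\text{for all }\bfy\in Y ,
\end{equation}
with $C$ depending only on the data. For a subspace $U$ put $Y_U:=U\cap Y$. Let $X_U$ be the $a$-orthogonal complement of $Y_U$ in $U$, and let $P:U\to X_U$ be the $a$-orthogonal projection. Then $\dim X_U\le m$. This is the two-scale splitting used in the localized orthogonal decomposition~\cite{MP14}.

\begin{definition}[Relaxation of order $r$]\label{def:cone}
Let $\Cone_r(U)$ be the set of functions on $\Sph\cap U$ of the form
\[
\bfv\mapsto\big|T_0(P\bfv)\bfv+t_0(P\bfv)+T\,Q(\bfv)\big|^2+\big(R^2-\|P\bfv\|_a^2\big)\,\big|T_1(P\bfv)\bfv+t_1(P\bfv)\big|^2 .
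\]
Here $|\cdot|$ is the norm of an arbitrary Hilbert space $\mathcal K$, and $T\in\mathcal L(\W,\mathcal K)$. The maps $T_j:X_U\to\mathcal L(U,\mathcal K)$ and $t_j:X_U\to\mathcal K$ are polynomials of degree at most $r$. The relaxed energy is
\[
E^{(r)}(U):=\sup\{c\in\R:E-c\in\Cone_r(U)\}.
\]
\end{definition}
Direct sums show that $\Cone_r(U)$ is a convex cone. It increases with $r$ and contains $E$. Its elements are nonnegative where $\|\bfv\|_a\le R$. Hence
\[
0\le E^{(r)}(U)\le E_U\qquad\text{for every admissible }U.
\]
We call the relaxation \emph{exact} if $E^{(r)}(U)=E_U$. The certificate~\eqref{eq:aufbau} has order zero.

\medskip
\noindent\textbf{Semidefinite formulation.}
Let $\dim U<\infty$. Writing the two squared norms with Gram matrices turns Definition~\ref{def:cone} into a semidefinite program. Each of its two matrices has at most
\begin{equation}\label{eq:size}
\binom{m+r}{m}(\dim U+1)+\dim\spn Q(U)
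\end{equation}
rows. Suppose that $Q$ acts pointwise with constant coefficients and that $U$ lies in a finite element space of fixed degree. Then $Q(U)$ consists of piecewise polynomials. For fixed $m$ and $r$, the number~\eqref{eq:size} is therefore at most proportional to the number of elements.

The dual program minimizes $\Lambda(E)$ over the linear functionals $\Lambda$ on $\spn\Cone_r(U)$ that are nonnegative on $\Cone_r(U)$ and satisfy $\Lambda(1)=1$. We call such functionals \emph{feasible}. Each of them has a density matrix $D_\Lambda:U\to U$, defined by
\[
(D_\Lambda\bfw,\bfw'):=\Lambda\big((\cdot,\bfw)(\cdot,\bfw')\big).
\]
This matrix is positive semidefinite and has trace one. Neither program involves an initial guess.

The standard Lasserre relaxation of order $r+2$ on $U$, with the constraints $\|\bfv\|^2=1$ and $\|\bfv\|_a^2\le R^2$, is at least as strong, because $R^2-\|P\bfv\|_a^2=R^2-\|\bfv\|_a^2+\|\bfv-P\bfv\|_a^2$. Our exactness results and error bounds thus apply to it as well.

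\subsection{Exactness and order of the relaxation}
In Section~\ref{sec:fine} we determine a number $H_0\in(0,1]$ that depends only on the data. From now on we fix $H\le H_0$.

\begin{theorem}[Mesh-independent exactness]\label{thm:exact}
Assume \ref{A1}--\ref{A4}. Then there are only finitely many ground states up to phase. Let $\bff\in L^2(\D,\C^N)$ satisfy $\int_\D\bfu\cdot\overline{\bff}\ne0$ for each ground state $\bfu$, and let the complex subspaces $V_h$ approximate $V$. Then there are $r_*\in\mathbb N$ and $h_*>0$ such that
\[
E-E_V\in\Cone_{r_*}(V^{\bff})\qquad\text{and}\qquad E-E_{V_h}\in\Cone_{r_*}(V_h^{\bff})\quad\text{for all }h\le h_* .
\]
In particular, $E^{(r_*)}(V_h^{\bff})=E_{V_h}$ for all $h\le h_*$.
\end{theorem}
The condition on $\bff$ excludes only finitely many complex hyperplanes. The next theorem is quantitative. It applies to $W=V$ and to any admissible discrete space $W=V_h$.

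\begin{theorem}[Order of the relaxation]\label{thm:order}
Assume \ref{A1}--\ref{A3}. There is a constant $C$, depending only on the data and on $H$, such that the following holds for every admissible complex subspace $W$ and every $\bff$ with $\|\bff\|=1$.
\begin{enumerate}[label={(\roman*)}]
\item For all $r\ge1$ we have $0\le E_W-E^{(r)}(W^{\bff})\le Cr^{-2}$.
\item Let $\bfu\in\Sph\cap W^{\bff}$ and $\gamma\in(0,1]$ satisfy $\vartheta:=|(\bfu,\bff)|>0$ and
\begin{equation}\label{eq:growth}
E(\bfv)-E(\bfu)\ge\gamma\min_{\omega\in\R}\|\bfv-e^{\ci\omega}\bfu\|_a^2\qquad\text{for all }\bfv\in\Sph\cap W .
\end{equation}
Then, for every $r\ge C\vartheta^{-1}\gamma^{-1/2}$,
\begin{equation}\label{eq:strict}
E-E(\bfu)-C^{-1}\gamma\vartheta^2\dist_a(\cdot,\R\bfu)^2\in\Cone_r(W^{\bff}).
\end{equation}
If moreover $\dim W<\infty$, then every feasible $\Lambda$ of such an order satisfies
\begin{equation}\label{eq:recover}
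1-(D_\Lambda\bfu,\bfu)\le C\gamma^{-1}\vartheta^{-2}\big(\Lambda(E)-E(\bfu)\big).
\end{equation}
In particular, the density matrix of every dual minimizer is the $L^2$-orthogonal projection onto $\R\bfu$.
\end{enumerate}
\end{theorem}
The number $m$ of coarse variables does not depend on $\gamma$. Hence the size~\eqref{eq:size} of an exact relaxation grows only polynomially as $\gamma\to0$.

\begin{conclusion}[Characterization of quasi-isolated ground states]\label{concl:char}
Assume \ref{A1}--\ref{A3} and let $\bfu\in\Sph$. The following are equivalent.
\begin{enumerate}[label={(\alph*)}]
\item The state $\bfu$ is the only ground state up to phase, and it is quasi-isolated.
\item There are $r\in\mathbb N$ and $\delta>0$ with $E-E(\bfu)-\delta\dist_a(\cdot,\R\bfu)^2\in\Cone_r(V^{\bfu})$.
\end{enumerate}
\end{conclusion}

The last result shows that the dependence on $\gamma$ cannot be improved.

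\begin{theorem}[Optimality]\label{thm:sharp}
Assume \ref{A1} and let $N=7$. There are energies $E_\tau$, $\tau\in[0,1]$, that satisfy \ref{A2} and \ref{A3} with common data and a pointwise interaction, a state $\bfu\in\Sph$, and a constant $c>0$ with the following properties.
\begin{enumerate}[label={(\roman*)}]
\item For every $\tau$, the state $\bfu$ is the only ground state of $E_\tau$ up to phase. Inequality~\eqref{eq:growth} holds with $W=V$ and $\gamma=c\tau$.
\item If the relaxation of order $r$ of $E_\tau$ is exact on $V^{\bfu}$, then $(r+2)^2\tau\ge c$.
\item Let $V_h=(Z_h+\ci Z_h)^7$, where the spaces $Z_h$ approximate $H^1_0(\D,\R)$. If the relaxation of order $r$ of $E_\tau$ is exact on $V_h^{\bfu}$ along a sequence $h\to0$, then again $(r+2)^2\tau\ge c$.
\end{enumerate}
In particular, the case $\tau=0$ shows that Theorem~\ref{thm:exact} fails without \ref{A4}.
\end{theorem}
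The proofs are given in Section~\ref{sec:proof}. They rely on a result for polynomials in finitely many variables, which we establish first.

\section{Sums of squares on a ball}\label{sec:ball}
In this section $B$ is the closed unit ball of $\R^n$, $n\ge1$, and $\|\cdot\|_\infty$ is the supremum norm on $B$. Constants depend only on $n$ unless stated otherwise. Let $\Sigma_\ell$ be the set of functions
\[
M(x)=T_0(x)^*T_0(x)+(1-|x|^2)\,T_1(x)^*T_1(x),
\]
where $T_0,T_1$ are polynomials of degree at most $\ell$ whose values are bounded operators between Hilbert spaces. This includes scalar and matrix-valued functions. The set $\Sigma_\ell$ is closed under addition. If $M\in\Sigma_\ell$ and $T$ is a polynomial of degree $k$, then $T^*MT\in\Sigma_{\ell+k}$.

The first lemma is a version of the polynomial kernel method of~\cite{Rez95,FF21}. As in~\cite{FF21}, the constants do not depend on the size of the matrices.

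\begin{lemma}[Smoothing]\label{lem:kernel}
For each $\ell\ge1$ there is a linear map $K_\ell$, acting on continuous functions $M$ from $B$ to the bounded self-adjoint operators on any Hilbert space, such that:
\begin{enumerate}[label={(\roman*)}]
\item if $M\ge0$ on $B$, then $K_\ell M\in\Sigma_\ell$;
\item $\|K_\ell M-M\|_\infty\le C\ell^{-2}\|M\|_{C^2(B)}$.
\end{enumerate}
In addition:
\begin{enumerate}[resume,label={(\roman*)}]
\item every self-adjoint polynomial $M$ of degree at most $k$, $k\ge1$, with $\|M-I\|_\infty\le\frac12$ belongs to $\Sigma_{Ck}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j:=\lfloor\ell/(n+1)\rfloor+1$. The formula
\[
g(\cos\theta):=c_j\Big(\frac{\sin(j\theta/2)}{\sin(\theta/2)}\Big)^{2(n+1)}
\]
defines a polynomial $g$ of degree at most $\ell$. Choose $c_j$ so that $\int_{S^n}g(\xi\cdot\eta)^2\dd\eta=1$ for $\xi$ in the unit sphere $S^n\subset\R^{n+1}$. The quotient of sines has modulus at most $\min\{j,\pi/\theta\}$ on $(0,\pi]$, and it is at least $2j/\pi$ for $\theta\le\pi/j$. Integrating against $\sin^{n-1}\theta$ gives
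\begin{equation}\label{eq:moment}
\int_{S^n}\theta(\xi,\eta)^2\,g(\xi\cdot\eta)^2\dd\eta\le C\ell^{-2},
\end{equation}
where $\theta(\xi,\eta)$ is the angle between $\xi$ and $\eta$.

Regard $M$ as a function on $S^n$ by setting $M(x,s):=M(x)$, and put
\[
K_\ell M(x):=\int_{S^n}g(\xi\cdot\eta)^2M(\eta)\dd\eta,\qquad \xi=(x,s),\quad s=\pm\sqrt{1-|x|^2}.
\]
The value does not depend on the sign of $s$. We can write $g(\xi\cdot\eta)=\alpha_\eta(x)+s\beta_\eta(x)$ with polynomials $\alpha_\eta,\beta_\eta$ of degree at most $\ell$. Averaging over both signs yields
\[
K_\ell M(x)=\int_{S^n}\big(\alpha_\eta(x)^2+(1-|x|^2)\beta_\eta(x)^2\big)M(\eta)\dd\eta .
\]
This proves (i). Indeed, let $T_0(x)$ map a vector $w$ to the square-integrable function $\eta\mapsto\alpha_\eta(x)M(\eta)^{1/2}w$, and define $T_1$ in the same way with $\beta_\eta$.

Next, pair the two points at angle $\theta$ from $\xi$ on each great circle through $\xi$. The first-order Taylor terms cancel. By~\eqref{eq:moment}, the norm $\|K_\ell M-M\|_\infty$ is at most $C\ell^{-2}$ times the largest second derivative of $M$ along great circles. This proves (ii).

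For a polynomial of degree at most $k$, Bernstein's inequality bounds these second derivatives by $k^2\|M\|_\infty$. By the Funk--Hecke formula, $K_\ell$ maps the space of such polynomials into itself. For $\ell=Ck$ with $C$ large, $K_\ell$ therefore has an inverse of norm at most $2$ on this space. In the situation of (iii) we get $K_\ell^{-1}M=I+K_\ell^{-1}(M-I)\ge0$, and (i) applies.
\end{proof}

The next lemma is the reason for the exponent $1/2$. Its bound does not depend on the smallest eigenvalue of the Hessian. The rescaling and the induction on the dimension follow the idea of Fefferman and Phong~\cite{FP78}.

\begin{lemma}[Positive factorization]\label{lem:factor}
Let $\delta\in(0,1]$, and let $\Omega\subset\R^n$ be closed and convex with $\delta B\subset\Omega\subset2B$. Let $f\ge0$ be smooth on $\Omega$, with $f(0)=0$ and $f''(0)$ positive definite. Then there is a smooth function $M$ on $\Omega$ with values in the positive semidefinite matrices such that
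\[
f(w)=w^\top M(w)\,w,\qquad\|M\|_{C^2(\Omega)}\le C(n,\delta)\,\|f\|_{C^{n+4}(\Omega)} .
\]
\end{lemma}
\begin{proof}
We use induction on $n$, starting from the trivial case $n=0$. Constants may depend on $\delta$. Normalize $\|f\|_{C^{n+4}}=1$ and put $\rho:=\|f''(0)\|^{1/2}\in(0,1]$. Note that $f'(0)=0$. For a unit vector $\omega$ and $|t|\le\delta$ we have
\[
0\le f(t\omega)\le\tfrac12\rho^2t^2+\tfrac16f'''(0)[\omega,\omega,\omega]\,t^3+\tfrac1{24}t^4 .
\]
Taking $t=\pm\delta\rho$ shows that $\|f'''(0)\|\le C\rho$. Taylor's formula then gives
\begin{equation}\label{eq:scale}
\|f^{(j)}(w)\|\le C(\rho+|w|)^{4-j}\qquad\text{for }w\in\Omega,\ 0\le j\le4 .
\end{equation}

\emph{Step 1: near the origin.}
By~\eqref{eq:scale}, the function $\tilde f(w):=\rho^{-4}f(\rho w)$ is bounded by $C$ in $C^{n+4}(\delta B)$. After a rotation we have $\partial_n^2\tilde f(0)=1$. Hence $\partial_n^2\tilde f\ge\frac12$ on a ball $\delta_1B\subset\delta B$ with $\delta_1\ge1/C$.

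Write $w=(w',w_n)$. The implicit function theorem provides a radius $\delta_2\in[1/C,\delta_1]$ and a smooth function $\varphi$ on $\{|w'|\le\delta_2\}$ such that
\[
\varphi(0)=0,\qquad\partial_n\tilde f(w',\varphi(w'))=0,\qquad\|\varphi\|_{C^{n+3}}\le C ,
\]
and such that the graph of $\varphi$ lies in $\delta_1B$. Taylor's formula in $w_n$ gives
\[
\tilde f(w)=f_1(w')+g(w)\,(w_n-\varphi(w'))^2\quad\text{on }\delta_2B,\qquad f_1(w'):=\tilde f(w',\varphi(w')),
\]
where $g\ge\frac14$ and $\|g\|_{C^2}\le C$. The function $f_1$ is nonnegative and bounded by $C$ in $C^{n+3}$. It vanishes at $0$ and has a positive definite Hessian there. By induction, $f_1(w')=w'^\top M_1(w')w'$ with $M_1\ge0$ and $\|M_1\|_{C^2}\le C$. Moreover,
\[
w_n-\varphi(w')=\nu(w')\cdot w,\qquad\nu(w'):=\Big(-\int_0^1\nabla\varphi(tw')\dd t,\ 1\Big).
\]
Thus $\tilde M:=\operatorname{diag}(M_1,0)+g\,\nu\nu^\top$ is positive semidefinite, is bounded by $C$ in $C^2$, and satisfies $\tilde f=w^\top\tilde Mw$. For $|w|\le\delta_2\rho$ put $M_{\rm in}(w):=\rho^2\tilde M(w/\rho)$. Then $f=w^\top M_{\rm in}w$, and $\|M_{\rm in}^{(j)}\|\le C\rho^{2-j}$ for $j\le2$.

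\emph{Step 2: away from the origin.}
For $|w|\ge\delta_2\rho/2$ put $M_{\rm out}(w):=f(w)\,ww^\top/|w|^4\ge0$. Then $f=w^\top M_{\rm out}w$, and~\eqref{eq:scale} gives $\|M_{\rm out}^{(j)}(w)\|\le C|w|^{2-j}$ for $j\le2$.

\emph{Step 3: gluing.}
Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one near $\frac12\delta_2B$ and is supported in the interior of $\delta_2B$. Set
\[
M(w):=\chi(w/\rho)M_{\rm in}(w)+(1-\chi(w/\rho))M_{\rm out}(w).
\]
A convex combination preserves positivity and the identity $f=w^\top Mw$. In the transition region, $|w|$ is comparable to $\rho$. The product rule therefore gives $\|M\|_{C^2}\le C$.
\end{proof}

Smoothing the matrix $M$ leaves a polynomial remainder. We need to factor it with a bound that does not depend on its degree.

\begin{lemma}[Bounded division]\label{lem:divide}
Let $|x_*|\le\frac12$ and write $w:=x-x_*$. Let $e$ be a polynomial of degree at most $k$, $k\ge1$, with $|e(x)|\le|w|^2$ on $B$. Then $e=w^\top\Gamma w$ for a symmetric matrix polynomial $\Gamma$ of degree at most $Ck$ with $\|\Gamma\|_\infty\le C$.
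\end{lemma}
\begin{proof}
Let $j:=2k+1$ and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. It is odd, and $|\mathsf T_j(t)|\le\min\{1,j|t|\}$ on $[-1,1]$. Hence
\[
\chi_0(w):=\Big(\frac{\mathsf T_j(|w|/2)}{j|w|/2}\Big)^2
\]
is a polynomial in $|w|^2$. It satisfies $\chi_0(0)=1$, $\chi_0'(0)=0$, $\|\chi_0''(0)\|\le Ck^2$, and $0\le\chi_0\le\min\{1,(k|w|)^{-2}\}$ for $|w|\le2$.

We claim that
\begin{equation}\label{eq:weighted}
\|e''(x)\|\le C(1+k|x-x_*|)^4\qquad\text{for }x\in B .
\end{equation}
For $|x-x_*|\ge\frac14$ this follows from Markov's inequality $\|e''\|_\infty\le Ck^4\|e\|_\infty$. Otherwise $|x|\le\frac34$. The polynomial $g(\xi):=e(\xi)\chi_0(\xi-x)$ has degree at most $Ck$. Since $|e(\xi)|\le2|\xi-x|^2+2|x-x_*|^2$, it satisfies $\|g\|_\infty\le Ck^{-2}(1+k|x-x_*|)^2$. Bernstein's inequality at the interior point $x$ gives $\|g''(x)\|\le Ck^2\|g\|_\infty$. Now $g''(x)=e''(x)+e(x)\chi_0''(0)$, and~\eqref{eq:weighted} follows.

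Put $\chi:=1-(1-\chi_0^2)^2$. Then $0\le\chi\le\min\{1,C(1+k|w|)^{-4}\}$ for $|w|\le2$, and $1-\chi$ is divisible by $|w|^4$. Hence
\[
\Gamma(x):=\chi(w)\int_0^1(1-t)\,e''(x_*+tw)\dd t+\frac{1-\chi(w)}{|w|^4}\,e(x)\,ww^\top
\]
is a polynomial of degree at most $Ck$. Since $e$ and $e'$ vanish at $x_*$, we have $w^\top\Gamma w=\chi e+(1-\chi)e=e$. The first term of $\Gamma$ is bounded by~\eqref{eq:weighted}, and the second has norm at most one.
\end{proof}

We also need interpolation polynomials. Let $x_1,\dots,x_p\in B$ have mutual distances at least $s>0$. There is a linear functional $t$ of norm one for which the numbers $t_i:=t(x_i)$ have mutual distances at least $c(n,p)s$. Indeed, each pair of points excludes only a thin band of directions. Let $l_i$ be the univariate Lagrange polynomials for the nodes $t_i$, and put
\[
L_i(x):=l_i(t(x)),\qquad\pi_i(x):=1-2l_i'(t_i)(t(x)-t_i),\qquad\psi_i:=\pi_iL_i^2 .
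\]
Lagrange and Hermite interpolation give
\begin{equation}\label{eq:interp}
L_i(x_j)=\psi_i(x_j)=\delta_{ij},\qquad\psi_i'(x_j)=0,\qquad\sum_iL_i=\sum_i\psi_i=1 .
\end{equation}
The degrees and coefficients of these polynomials are bounded in terms of $n$, $p$ and $s$.

\begin{proposition}[Exact representation]\label{prop:finite}
Let $x_1,\dots,x_p\in\frac12B$ have mutual distances at least $s$, and let $\gamma\in(0,1]$. Let $q$ be a polynomial of degree at most $k$ with $\|q\|_{C^{n+4}(B)}\le A$, with $q(x_i)=0$ for all $i$, and with
\[
q(x)\ge\gamma\min_i|x-x_i|^2\qquad\text{on }B .
\]
Then $q\in\Sigma_r$ for some $r\le C(n,p,s,A)\,(k+\gamma^{-1/2})$.
\end{proposition}
Approximation of a smooth sum of squares was used in~\cite{BR23} to obtain convergence rates. Here the approximation error vanishes to second order at the points $x_i$, so it can be absorbed exactly.
\begin{proof}
Constants depend on $n,p,s,A$. Put $w_i:=x-x_i$ and $\Delta:=\sum_iL_i^2|w_i|^2$. Since $|L_i|\le C|w_j|$ for $i\ne j$, we have $\Delta\le C_0\min_j|w_j|^2$ on $B$, with $C_0\ge1$. Let $\gamma':=\gamma/(2C_0)$ and
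\[
f:=\frac{q-\gamma'\Delta}{\sum_jL_j^2}.
\]
The denominator is at least $1/p$, so $\|f\|_{C^{n+4}(B)}\le C$. The function $f$ is nonnegative, and at each $x_i$ it vanishes and has a positive definite Hessian. Lemma~\ref{lem:factor}, applied at each $x_i$, gives $f=w_i^\top M_iw_i$ on all of $B$, with $M_i\ge0$ and $\|M_i\|_{C^2}\le C$. Therefore
\[
q-\gamma'\Delta=\sum_iL_i^2\,w_i^\top M_iw_i=\sum_iL_i^2\,w_i^\top(K_\ell M_i)w_i+e .
\]
This identity defines $e$, which is a polynomial of degree at most $k+2\ell+2p+2$. By Lemma~\ref{lem:kernel}(ii),
\[
|e|\le C\ell^{-2}\Delta\le C\ell^{-2}|w_i|^2\qquad\text{on $B$, for every }i.
\]
Lemma~\ref{lem:divide} yields $\pi_ie=w_i^\top\Gamma_iw_i$, where $\Gamma_i$ has degree at most $C(k+\ell)$ and $\|\Gamma_i\|_\infty\le C\ell^{-2}$. Choose $\ell\le C\gamma^{-1/2}$ so that $\|\Gamma_i\|_\infty\le\gamma'/2$. By~\eqref{eq:interp} we have $e=\sum_iL_i^2\pi_ie$, and thus
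\[
q=\sum_iL_i^2\,w_i^\top\big(K_\ell M_i+\gamma'I+\Gamma_i\big)w_i .
\]
Lemma~\ref{lem:kernel}(i) applies to $K_\ell M_i$, and Lemma~\ref{lem:kernel}(iii) applies to $I+\Gamma_i/\gamma'$. This proves the claim.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}
We first reduce the energy to a polynomial on the coarse space, up to terms that lie in $\Cone_r(U)$. Sums of squares in finitely many modes have been combined with estimates for the remaining modes before, for instance in fluid stability~\cite{GC12}. For exactness, the reduction must lose nothing at the ground states.

\subsection{Elimination of the fine scales}\label{sec:fine}
Let $U$ be admissible. We handle the normalization with a variable multiplier, as in Fletcher's exact penalty function~\cite{Fle70}. For $\kappa>0$ set
\[
\mu(\bfv):=\lambda(\bfv)-\kappa(\|\bfv\|^2-1),\qquad F(\bfv):=E(\bfv)-\tfrac12\mu(\bfv)(\|\bfv\|^2-1).
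\]
The benefit of this choice is that $\kappa$ does not have to grow when $\gamma$ is small.

\begin{lemma}\label{lem:penalty}
There is a number $\kappa$, depending only on the data, with the following property. For every $\bfv\in U$ with $\|\bfv\|_a\le3R$ there is $\hat\bfv\in\Sph\cap U$ such that
\[
F(\bfv)\ge E(\hat\bfv)+\|\bfv-\hat\bfv\|_a^2 .
\]
\end{lemma}
\begin{proof}
Let $t:=\|\bfv\|^2-1$, which is bounded in terms of the data. If $\|\bfv\|\ge\frac12$, take $\hat\bfv:=\bfv/\|\bfv\|$. Then $\|\hat\bfv\|_a\le6R$ and $\|\bfv-\hat\bfv\|_a\le6R|t|$. By homogeneity of the two terms in~\eqref{eq:E},
\[
F(\bfv)-E(\hat\bfv)=t^2\Big(\frac\kappa2-\frac12\|\hat\bfv\|_a^2-\frac{3+2t}4\|Q(\hat\bfv)\|_\W^2\Big).
\]
This is at least $36R^2t^2$ for large $\kappa$. If $\|\bfv\|<\frac12$, then $t<-\frac34$, and so $F(\bfv)\ge\kappa t^2/2\ge\kappa/4$. In this case let $\hat\bfv$ be a ground state in $U$. Then $E(\hat\bfv)+\|\bfv-\hat\bfv\|_a^2\le13R^2$, and $\kappa\ge52R^2$ suffices.
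\end{proof}

Fix this $\kappa$. Define a polynomial map $\mathcal N:U\to Y_U$ of degree at most five by
\[
a(\mathcal N(\bfv),\bfy)=\mu(\bfv)(\bfv,\bfy)-(Q(\bfv),Q(\bfv,\bfy))_\W\qquad\text{for all }\bfy\in Y_U .
\]
By~\eqref{eq:small}, the multilinear maps that make up $\mathcal N$ have norms $O(H^{1-d/4})$, with constants that depend only on the data. The same holds for their extensions to the complexification of the real space $U$. As in~\cite{HH26}, this complexification uses a new imaginary unit, unrelated to the phase. We choose $H_0\in(0,1]$, depending only on the data, so that for $H\le H_0$, $\|\bfv\|_a\le3R$ and $\bfy\in Y_U$,
\begin{gather}
\|\mathcal N(\bfv)\|_a\le R\quad\text{and}\quad\|\mathcal N'(\bfv)\|\le\tfrac12\qquad\text{(also in the complexification)},\label{eq:H1}\\
|(Q(\bfv),Q(\bfy))_\W|+|\mu(\bfv)|\,\|\bfy\|^2\le\tfrac18\|\bfy\|_a^2\quad\text{and}\quad R\|\bfy\|\le\|\bfy\|_a .\label{eq:H2}
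\end{gather}
The last inequality shows that $Y_U$ contains no ground state in $U$. Hence $1\le n:=\dim X_U\le m$. Let $B_R$ be the closed ball of radius $R$ in $(X_U,\|\cdot\|_a)$. We apply Section~\ref{sec:ball} to $B_R$ after rescaling, and keep the notation $\Sigma_\ell$. From now on, constants may depend on the data and on $H$, but never on $U$.

\begin{lemma}[Reconstruction]\label{lem:recon}
There is a smooth map $\bfz_\infty:B_R\to U$ with $\|\bfz_\infty(\bfx)\|_a\le2R$ and $\|\bfz_\infty\|_{C^{n+4}(B_R)}\le C$ such that:
\begin{enumerate}[label={(\roman*)}]
\item $\bfz_\infty(\bfx)=\bfx+\mathcal N(\bfz_\infty(\bfx))$ for all $\bfx\in B_R$;
\item $\bfz_\infty(P\bfu)=\bfu$ whenever $\bfu$ is stationary in $U$ and $\|\bfu\|_a\le R$;
\item for each $k\ge1$ there is a polynomial $\bfz_k:X_U\to U$ of degree at most $k$ with $\bfz_k(\bfx)-\bfx\in Y_U$ and $\|\bfz_k-\bfz_\infty\|_{C^{n+4}(B_R)}\le C(3/4)^k$.
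\end{enumerate}
\end{lemma}
\begin{proof}
Work in the complexification and let $\|\bfx\|_a<2R$. By~\eqref{eq:H1}, the map $\bfy\mapsto\mathcal N(\bfx+\bfy)$ is a contraction of the closed ball of radius $R$ in the complexification of $Y_U$. Its fixed point $\bfy(\bfx)$ is the uniform limit of the Picard iterates starting at zero. Hence it is holomorphic in $\bfx$, and it is real for real $\bfx$. Put $\bfz_\infty(\bfx):=\bfx+\bfy(\bfx)$. This gives (i).

If $\bfu$ is stationary in $U$, then $\mu(\bfu)=\lambda(\bfu)$. Testing~\eqref{eq:stat} with elements of $Y_U$ gives $\bfu-P\bfu=\mathcal N(\bfu)$. Uniqueness of the fixed point proves (ii).

By Cauchy's estimate, the homogeneous Taylor term of $\bfy(\cdot)$ of degree $j$ is bounded by $R(3/4)^j$ on the complex ball of radius $3R/2$. Truncate the Taylor series after degree $k$. Cauchy's estimates for the derivatives on $B_R$ then give (iii) and the bound for $\bfz_\infty$.
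\end{proof}

\begin{lemma}[Energy splitting]\label{lem:split}
Let $\bfz:X_U\to U$ be a polynomial of degree at most $k$ with $\bfz(\bfx)-\bfx\in Y_U$ for all $\bfx$, and with $\|\bfz\|_a\le3R$ on $B_R$. Define
\[
\bfb(\bfx):=\bfz(\bfx)-\bfx-\mathcal N(\bfz(\bfx)),\qquad q(\bfx):=F(\bfz(\bfx))-\|\bfb(\bfx)\|_a^2,
\]
and define self-adjoint operators $G(\bfx)$ on $Y_U$ by
\[
a(G(\bfx)\bfy,\bfy):=\tfrac14\|\bfy\|_a^2+\tfrac12(Q(\bfz(\bfx)),Q(\bfy))_\W-\tfrac12\mu(\bfz(\bfx))\|\bfy\|^2 .
\]
Then $\bfb$, $q$ and $G$ are polynomials of degree at most $10k$, and $\|4G-I\|\le\frac14$ on $B_R$. For every $\bfv\in\Sph\cap U$, with $\bfx:=P\bfv$ and $\bfeta:=\bfv-\bfz(\bfx)\in Y_U$, we have
\begin{equation}\label{eq:split}
E(\bfv)=q(\bfx)+\big\|\bfb(\bfx)+\tfrac12\bfeta\big\|_a^2+a(G(\bfx)\bfeta,\bfeta)+\tfrac14\|Q(\bfv)-Q(\bfz(\bfx))\|_\W^2 .
\end{equation}
\end{lemma}
\begin{proof}
The degrees follow from the definitions, and the bound for $G$ follows from~\eqref{eq:H2}. Abbreviate $\bfz=\bfz(\bfx)$. From $Q(\bfv)-Q(\bfz)=2Q(\bfz,\bfeta)+Q(\bfeta)$ we obtain
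\[
\tfrac14\|Q(\bfv)\|_\W^2=\tfrac14\|Q(\bfz)\|_\W^2+(Q(\bfz),Q(\bfz,\bfeta))_\W+\tfrac12(Q(\bfz),Q(\bfeta))_\W+\tfrac14\|Q(\bfv)-Q(\bfz)\|_\W^2 .
\]
On $\Sph$ we have $E(\bfv)=E(\bfv)-\frac12\mu(\bfz)(\|\bfv\|^2-1)$. Expand the quadratic terms of this expression around $\bfz$, and use $a(\bfx,\bfeta)=0$. The result is
\[
E(\bfv)=F(\bfz)+a(\bfb(\bfx),\bfeta)+\tfrac14\|\bfeta\|_a^2+a(G(\bfx)\bfeta,\bfeta)+\tfrac14\|Q(\bfv)-Q(\bfz)\|_\W^2 .
\]
Completing the square gives~\eqref{eq:split}.
\end{proof}
By Lemma~\ref{lem:kernel}(iii) we have $G\in\Sigma_{Ck}$. Also, $\bfeta=(\bfv-P\bfv)-(\bfz(\bfx)-\bfx)$ is the sum of a linear function of $\bfv$ and a polynomial in $\bfx$, both with values in $Y_U$. Hence the last three terms in~\eqref{eq:split} belong to $\Cone_{Ck}(U)$.

\subsection{Certificates under quadratic growth}
A discretization can split several ground states into local minimizers with slightly different energies. The next proposition allows for this.

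\begin{proposition}\label{prop:cert}
For all $p\in\mathbb N$ and $s>0$ there is a constant $C_1$, depending also on the data and on $H$, such that the following holds. Let $U$ be admissible and let $\gamma\in(0,1]$. Let $\bfu_1,\dots,\bfu_p$ be stationary in $U$, with $\|\bfu_i\|_a\le R/2$ and $\|\bfu_i-\bfu_j\|_a\ge s$ for $i\ne j$. Assume that $c_i:=E(\bfu_i)-E_U\le\gamma/C_1$ for all $i$, and that
\begin{equation}\label{eq:G}
E(\bfv)\ge\min_i\big\{E(\bfu_i)+\gamma\|\bfv-\bfu_i\|_a^2\big\}\qquad\text{for all }\bfv\in\Sph\cap U .
\end{equation}
Then, for all $r\ge C_1\gamma^{-1/2}$,
\[
E-E_U-C_1^{-1}\gamma\,\dist_a(\cdot,\spn\{\bfu_1,\dots,\bfu_p\})^2\in\Cone_r(U).
\]
\end{proposition}
\begin{proof}
Constants may depend on $p$ and $s$.

\emph{Step 1: a reconstruction that interpolates the states.}
Put $\bfx_i:=P\bfu_i\in\frac12B_R$. By Lemma~\ref{lem:recon}, we have $\bfz_\infty(\bfx_i)=\bfu_i$, and $\bfz_\infty$ is Lipschitz with constant $C$. The points $\bfx_i$ therefore have mutual distances at least $s/C$. With the polynomials from~\eqref{eq:interp} and with $k\ge p$, set
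\[
\bfz:=\bfz_k+\sum_iL_i\,\big(\bfu_i-\bfz_k(\bfx_i)\big).
\]
The correction has values in $Y_U$. Moreover, $\bfz(\bfx_i)=\bfu_i$ and $\|\bfz-\bfz_\infty\|_{C^{n+4}(B_R)}\le C(3/4)^k$. For $k\ge C$, Lemma~\ref{lem:split} applies. By Lemma~\ref{lem:recon}(i),
\[
\bfb=(\bfz-\bfz_\infty)-\big(\mathcal N(\bfz)-\mathcal N(\bfz_\infty)\big)\qquad\text{on }B_R .
\]
Hence $\bfb(\bfx_i)=0$ and $\|\bfb\|_{C^1(B_R)}\le C(3/4)^k$.

\emph{Step 2: the coarse polynomial.}
Let $\Pi$ be the $a$-orthogonal projection of $U$ onto the complement of $\spn\{\bfu_1,\dots,\bfu_p\}$. For $0<\delta\le\frac1{32}$ put
\[
\tilde q:=q-E_U-\sum_jc_j\psi_j^2-2\delta\|\Pi\bfz\|_a^2 .
\]
This polynomial has degree at most $10k$ and vanishes at every $\bfx_i$. Its norm in $C^{n+4}(B_R)$ is bounded by a constant that does not depend on $k$.

Let $\bfx\in B_R$. Apply Lemma~\ref{lem:penalty} to $\bfz(\bfx)$, and then apply~\eqref{eq:G} to the resulting $\hat\bfv$. For some $i$ we get
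\[
F(\bfz(\bfx))\ge E(\bfu_i)+\tfrac\gamma2\|\bfz(\bfx)-\bfu_i\|_a^2\ge E_U+c_i+\tfrac\gamma2\|\bfx-\bfx_i\|_a^2 .
\]
By~\eqref{eq:interp} we have $|\psi_j(\bfx)^2-\delta_{ij}|\le C\|\bfx-\bfx_i\|_a^2$. Both $\bfb$ and $\Pi\bfz$ vanish at $\bfx_i$. Therefore
\[
\tilde q(\bfx)\ge\Big(\frac\gamma2-C(3/4)^{2k}-C\max_jc_j-C\delta\Big)\|\bfx-\bfx_i\|_a^2 .
\]
Choose $k\le C(1+|\log\gamma|)$ so that the second term in the bracket has modulus at most $\gamma/8$. Take $\delta:=\gamma/C_1$ with $C_1$ large. Then the bracket is at least $\gamma/4$. Proposition~\ref{prop:finite} shows that $\tilde q\in\Sigma_r$ for some $r\le C\gamma^{-1/2}$.

\emph{Step 3: the certificate.}
Since $\bfv=\bfz+\bfeta$, we have $2\|\Pi\bfz\|_a^2+2\|\Pi\bfeta\|_a^2=\|\Pi\bfv\|_a^2+\|\Pi(\bfz-\bfeta)\|_a^2$. Inserting this into~\eqref{eq:split} gives
\begin{align*}
E(\bfv)-E_U-\delta\|\Pi\bfv\|_a^2={}&\tilde q+\sum_jc_j\psi_j^2+\big\|\bfb+\tfrac12\bfeta\big\|_a^2+\delta\|\Pi(\bfz-\bfeta)\|_a^2\\
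&+\tfrac14\|Q(\bfv)-Q(\bfz)\|_\W^2+\big[a(G\bfeta,\bfeta)-2\delta\|\Pi\bfeta\|_a^2\big].
\end{align*}
The last bracket is given by an operator polynomial $\tilde G$ on $Y_U$ with $\|4\tilde G-I\|\le\frac14+8\delta\le\frac12$ on $B_R$. Lemma~\ref{lem:kernel}(iii) applies to it. Since $c_j\ge0$, every term on the right lies in $\Cone_r(U)$ for $r\ge C\gamma^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $U:=W^{\bff}$, so that $E_U=E_W$.

(i) Apply Lemma~\ref{lem:split} with $\bfz=\bfz_k$ and $k\ge C$. As above, $\|\bfb\|_a\le C(3/4)^k$ on $B_R$. Lemma~\ref{lem:penalty} gives $F(\bfz)\ge E_U$ there. Hence $g:=q-E_U+Ck^{-2}$ is nonnegative on $B_R$, and it is bounded in $C^2(B_R)$ uniformly in $k$. By Lemma~\ref{lem:kernel}, we have $K_kg\in\Sigma_k$, and $e:=g-K_kg$ is a polynomial of degree at most $10k$ with $|e|\le C'k^{-2}$ on $B_R$. Part (iii) of that lemma gives $2C'k^{-2}+e\in\Sigma_{Ck}$. Together with~\eqref{eq:split}, this shows that $E-E_U+Ck^{-2}\in\Cone_{Ck}(U)$. This proves (i) for $r\ge C$. For the remaining orders we use $0\le E^{(r)}(U)\le E_U\le R^2/8$.

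(ii) Let $\bfv\in\Sph\cap U$, and let $\omega$ attain the minimum in~\eqref{eq:growth}. Since $\bfu,\bfv\in W^{\bff}$,
\[
\vartheta\,|\sin\omega|=|(e^{\ci\omega}\bfu-\bfv,\ci\bff)|\le C\|\bfv-e^{\ci\omega}\bfu\|_a .
\]
Also $\min_\pm|e^{\ci\omega}\mp1|\le\sqrt2\,|\sin\omega|$. Hence $\min_\pm\|\bfv\mp\bfu\|_a\le C\vartheta^{-1}\|\bfv-e^{\ci\omega}\bfu\|_a$. Thus~\eqref{eq:G} holds for the two ground states $\pm\bfu$ in $U$, with $\gamma\vartheta^2/C$ in place of $\gamma$. Their distance $2\|\bfu\|_a$ is bounded below in terms of the data. Proposition~\ref{prop:cert} yields~\eqref{eq:strict}.

The quadratic form $C\dist_a(\bfv,\R\bfu)^2-(\|\bfv\|^2-(\bfv,\bfu)^2)$ is positive semidefinite for large $C$, so it belongs to $\Cone_0(U)$. Applying $\Lambda$ to this form and to~\eqref{eq:strict} gives~\eqref{eq:recover}. Evaluation at $\bfu$ is feasible, so every dual minimizer has $\Lambda(E)=E(\bfu)$ and hence $(D_\Lambda\bfu,\bfu)=1$. A positive semidefinite matrix of trace one with this property is the projection onto $\R\bfu$.
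\end{proof}

\subsection{Uniformity with respect to the mesh}
We call a ground state $\bfu$ in $U$ \emph{nondegenerate in $U$} if $E''(\bfu)-\lambda(\bfu)\mathcal I$ is positive definite on $U\cap T_{\bfu}\Sph$.

\begin{lemma}\label{lem:mesh}
A ground state that is nondegenerate in $U$ is isolated among the ground states in $U$.

Suppose that $8E_U<R^2$, that all ground states in $U$ are nondegenerate in $U$, and that the spaces $U_h$ approximate $U$. Then there are finitely many ground states $\bfu_1,\dots,\bfu_p$ in $U$. For small $h$, the space $U_h$ satisfies the hypotheses of Proposition~\ref{prop:cert} with states $\bfu_{h,i}\to\bfu_i$ and with $p$, $s$, $\gamma$ independent of $h$. If $U_h=U$, then $\bfu_{h,i}=\bfu_i$.
\end{lemma}
\begin{proof}
Let $\bfu$ be nondegenerate in $U$. The form $E''(\bfu)-\lambda(\bfu)\mathcal I$ is a compact perturbation of $a$, so it is coercive on $U\cap T_{\bfu}\Sph$.

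Let $U'\subset U$ be a subspace, let $\bfu'$ be stationary in $U'$, and let $\bfv\in\Sph\cap U'$. Assume that $\bfu'$ and $\bfv$ have $a$-distance at most $\varepsilon$ from $\bfu$, and put $\bfw:=\bfv-\bfu'$. Taylor's formula for $E-\frac12\lambda(\bfu')\|\cdot\|^2$ gives
\[
E(\bfv)-E(\bfu')=\int_0^1(1-t)\,\big\langle(E''(\bfu'+t\bfw)-\lambda(\bfu')\mathcal I)\bfw,\bfw\big\rangle\dd t .
\]
The form in the integrand differs from $E''(\bfu)-\lambda(\bfu)\mathcal I$ by $O(\varepsilon)$. Since $(\bfv+\bfu',\bfw)=0$, we also have $|(\bfu,\bfw)|\le C\varepsilon\|\bfw\|_a$. So there are $\alpha,\varepsilon>0$, independent of $U'$, for which
\begin{equation}\label{eq:local}
E(\bfv)-E(\bfu')\ge\alpha\|\bfv-\bfu'\|_a^2 .
\end{equation}
The choice $U'=U$, $\bfu'=\bfu$ shows that $\bfu$ is isolated.

The set of ground states in $U$ is compact, so under the further hypotheses it is finite. Take common values of $\alpha$ and $\varepsilon$ for which the closed $\varepsilon$-balls $\mathcal B_i$ around the states $\bfu_i$ are disjoint. By the compactness of minimizing sequences, there is $\theta>0$ such that $E\ge E_U+2\theta$ on the part of $\Sph\cap U$ outside these balls.

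For small $h$, the set $\Sph\cap U_h\cap\mathcal B_i$ is nonempty and weakly compact. Let $\bfu_{h,i}$ minimize $E$ on it. By approximation, $E(\bfu_{h,i})\to E_U$, and hence $\bfu_{h,i}\to\bfu_i$. For small $h$, the state $\bfu_{h,i}$ is therefore an interior point of $\mathcal B_i$ and is stationary in $U_h$. It also satisfies $E(\bfu_{h,i})\le R^2/8$. Thus $U_h$ is admissible and $\|\bfu_{h,i}\|_a\le R/2$. The states are uniformly separated, and $0\le E(\bfu_{h,i})-E_{U_h}\le E(\bfu_{h,i})-E_U\to0$.

It remains to check~\eqref{eq:G}. Inside $\mathcal B_i$ it follows from~\eqref{eq:local}. Outside the balls we have, for small $h$,
\[
E(\bfv)-E(\bfu_{h,1})\ge\theta,\qquad\|\bfv-\bfu_{h,1}\|_a^2\le4E(\bfv)+\tfrac12R^2\le4\big(E(\bfv)-E(\bfu_{h,1})\big)+R^2 .
\]
So~\eqref{eq:G} holds with $\gamma:=\min\{\alpha,(4+R^2/\theta)^{-1}\}$.
\end{proof}

We also use the following fact. If $U\subset V$ has finite codimension and the spaces $V_h$ approximate $V$, then the spaces $V_h\cap U$ approximate $U$. To see this, approximate a basis of a complement of $U$ by elements of $V_h$, and use these elements to correct the finitely many linear conditions.

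\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By~\ref{A4}, each ground state $\bfu$ is nondegenerate in $V^{\bfu}=T_{\ci\bfu}\Sph$. It is therefore isolated among the ground states in $V^{\bfu}$. Every state near $\bfu$ can be moved into $V^{\bfu}$ by a small rotation. So the phase orbit of $\bfu$ is isolated, and by compactness there are finitely many orbits.

Let $U:=V^{\bff}$ and let $\bfu$ be a ground state in $U$. Then $\int_\D\bfu\cdot\overline{\bff}$ is real and nonzero. Hence $(\ci\bfu,\ci\bff)\ne0$, which means that $\ci\bfu\notin U$. The constrained Hessian is nonnegative on $T_{\bfu}\Sph$ with kernel $\R\ci\bfu$, so $\bfu$ is nondegenerate in $U$. Now apply Lemma~\ref{lem:mesh} and Proposition~\ref{prop:cert}, once with $U_h=V_h^{\bff}$ and once with $U_h=U$. The squared distance in Proposition~\ref{prop:cert} belongs to $\Cone_0(U_h)$ and can be added back.
\end{proof}

\begin{proof}[Proof of Conclusion~\ref{concl:char}]
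If (a) holds, then the ground states in $V^{\bfu}$ are $\pm\bfu$, and they are nondegenerate in $V^{\bfu}$. Lemma~\ref{lem:mesh} and Proposition~\ref{prop:cert} give (b).

If (b) holds, then $E(\bfv)\ge E(\bfu)+\delta\dist_a(\bfv,\R\bfu)^2$ for all $\bfv\in\Sph\cap V^{\bfu}$ with $\|\bfv\|_a\le R$. Every ground state has a rotation in this set. So $\bfu$ is a ground state, and it is the only one up to phase. In particular, $\|\bfu\|_a\le R/2$. For $\mathbf0\ne\bfw\in T_{\bfu}\Sph\cap T_{\ci\bfu}\Sph$, insert $\bfv=(\bfu+t\bfw)/\|\bfu+t\bfw\|$ and let $t\to0$. This gives
\[
\langle(E''(\bfu)-\lambda(\bfu)\mathcal I)\bfw,\bfw\rangle\ge2\delta\dist_a(\bfw,\R\bfu)^2>0 .\qedhere
\]
\end{proof}

\subsection{Optimality of the order}
Lower bounds for degrees of sums of squares have been derived from polynomial inequalities since the work of Stengle~\cite{Ste96}. We combine this approach with the following theorem of Choi~\cite{Cho75}. The form
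\[
\sum_{i=1}^3\xi_i^2\eta_i^2+2\sum_{i=1}^3\xi_i^2\eta_{i+1}^2-2\sum_{i<j}\xi_i\eta_i\xi_j\eta_j,\qquad\eta_4:=\eta_1,
\]
is nonnegative on $\R^3\times\R^3$, but it is not a sum of squares of quadratic forms.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the energies.}
For $w=(\xi,\eta)\in\C^6$ define
\[
\Phi(w):=\sum_i|\xi_i\eta_i|^2+2\sum_i|\xi_i\eta_{i+1}|^2-2\sum_{i<j}\Re\big(\xi_i\eta_i\overline{\xi_j\eta_j}\big)+\varepsilon|w|^4 .
\]
This form is phase invariant. Replacing all entries by their moduli does not increase it, so $\Phi\ge\varepsilon|w|^4$. The cone of sums of squares of quadratic forms is closed. We can therefore fix $\varepsilon>0$ so that the restriction of $\Phi$ to $\R^6$ lies outside this cone.

Write $\zeta=(\zeta_0,\zeta')\in\C\times\C^6$. The form $|\zeta|^4$ lies in the interior of the corresponding cone on $\C^7\cong\R^{14}$. Fix $\beta>0$ so that $\beta|\zeta|^4+\Phi(\zeta')$ is a sum of squares of real quadratic forms. For $\bfv=(v_0,\bfv')$ put
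\[
E_\tau(\bfv):=\frac12\int_\D|\nabla\bfv|^2+\tau\|\bfv'\|^2+\frac14\int_\D\big(\beta|\bfv|^4+\Phi(\bfv')\big).
\]
These energies satisfy \ref{A2} and \ref{A3} with constants independent of $\tau\in[0,1]$.

Let $\phi>0$ be the normalized scalar ground state of $\frac12\int_\D|\nabla\phi|^2+\frac\beta4\int_\D\phi^4$. Its eigenvalue $\lambda$ is the lowest eigenvalue of $-\Delta+\beta\phi^2$, and it is simple~\cite{CCM10}. Put $\bfu:=(\phi,0)$ and $R^2:=8E_0(\bfu)+4$. As in~\eqref{eq:aufbau}, we have on $\Sph$
\[
E_\tau(\bfv)-E_\tau(\bfu)=\tfrac12\langle(-\Delta+\beta\phi^2-\lambda)\bfv,\bfv\rangle+\frac\beta4\int_\D(|\bfv|^2-\phi^2)^2+\frac14\int_\D\Phi(\bfv')+\tau\|\bfv'\|^2 .
\]
All terms are nonnegative, and they vanish together only on the phase orbit of $\bfu$. With $\zeta:=\int_\D\phi\,\bfv$, the right-hand side is at least
\[
c\|\bfv-\phi\zeta\|_a^2+\tau|\zeta'|^2\ge c'\tau\|\bfv-\zeta_0\bfu\|_a^2 .
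\]
Since $0\le1-|\zeta_0|\le\|\bfv-\zeta_0\bfu\|$, this proves (i).

\emph{Step 2: restriction to a sphere.}
Assume exactness as in (ii) or (iii), and put $k:=r+2$. In case (iii), choose normalized functions $\phi_h\in Z_h$ with $\phi_h\to\phi$. In case (ii), take $\phi_h=\phi$. For $\zeta=(\zeta_0,w)$ in the real unit sphere $S^6\subset\R^7$, the function $\phi_h\zeta$ lies in the phase-fixed space, and
\[
E_\tau(\phi_h\zeta)=E_\tau((\phi_h,0))+\tau|w|^2+\tfrac14\|\phi_h\|_{L^4}^4\Phi(w).
\]
For small $h$, the quadratic form $R^2|\zeta|^2-\|P(\phi_h\zeta)\|_a^2$ is positive semidefinite. Hence every element of the cone $\Cone_r$ restricts on $S^6$ to a sum of squares of polynomials of degree at most $k$.

These sums of squares form a closed cone. Indeed, in an $L^2(S^6)$-orthonormal basis, the trace of a Gram matrix equals the integral of the function it represents. Letting the lower bounds tend to their supremum and then $h\to0$, we obtain a vector-valued polynomial $\sigma$ of degree at most $k$ with
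\begin{equation}\label{eq:sos}
|\sigma(\zeta)|^2=\tau|w|^2+b\,\Phi(w)\quad\text{on }S^6,\qquad b:=\tfrac14\|\phi\|_{L^4}^4 .
\end{equation}

\emph{Step 3: comparison of Taylor coefficients.}
By~\eqref{eq:sos}, $\sigma(1,0)=0$. Expand $\sigma(\sqrt{1-|w|^2},w)=\sigma_1(w)+\sigma_2(w)+\sigma_3(w)+\dots$ into homogeneous terms. Comparing the terms of degrees two and four in~\eqref{eq:sos} gives
\begin{equation}\label{eq:taylor}
|\sigma_1(w)|^2=\tau|w|^2,\qquad b\,\Phi=|\sigma_2|^2+2\,\sigma_1\cdot\sigma_3 .
\end{equation}
We may assume that $k^2\tau\le1$, since otherwise there is nothing to prove. For a unit vector $\omega\in\R^6$, the function $g(\theta):=\sigma(\cos\theta,\omega\sin\theta)$ is a trigonometric polynomial of degree at most $k$. By~\eqref{eq:sos}, $|g(\theta)|\le C(\theta^2+|\theta|/k)$.

The trigonometric polynomial $\chi(\theta):=\big(\sin(k\theta/2)/(k\sin(\theta/2))\big)^2$ has degree $k-1$. It satisfies $\chi(0)=1$ and $0\le\chi\le\min\{1,\pi^2/(k\theta)^2\}$ on $[-\pi,\pi]$. Hence $|\chi g|\le Ck^{-2}$. Bernstein's inequality gives $|(\chi g)^{(j)}(0)|\le Ck^{j-2}$ and $|\chi^{(j)}(0)|\le k^j$ for $j\le3$. By the product rule and induction, $|g^{(j)}(0)|\le Ck^{j-2}$ for $j\le3$. Substituting $\theta=\arcsin t$ shows that $\sigma_3(\omega)=\frac16(g'''(0)+g'(0))$, so $|\sigma_3(\omega)|\le Ck$.

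By~\eqref{eq:taylor}, the form $b\,\Phi$ differs from the sum of squares $|\sigma_2|^2$ by at most $Ck\sqrt\tau$ on the unit sphere of $\R^6$. Its distance from the closed cone of sums of squares is a fixed positive number. Therefore $k^2\tau\ge c$.
\end{proof}

\section{Application to spin--orbit coupled and rotating condensates}\label{sec:appl}
\subsection{Spin--orbit coupling}
The two-component model of~\cite{BC15,HH26} has the form~\eqref{eq:E} with
\begin{align*}
a(\bfv,\bfv)=\int_\D\Big[&\sum_{j=1}^2\Big(\tfrac12|\nabla v_j|^2+V_j|v_j|^2\Big)+\tfrac\delta2\big(|v_1|^2-|v_2|^2\big)+\Omega\Re(v_1\bar v_2)\\
&+\ci k_0\big(\bar v_1\partial_{x_1}v_1-\bar v_2\partial_{x_1}v_2\big)\Big]
\end{align*}
and
\[
Q(\bfv)=\big(\sqrt{\beta_{11}}\,|v_1|^2,\ \sqrt{\beta_{22}}\,|v_2|^2,\ \sqrt{2\beta_{12}}\,v_1v_2\big)\in L^2(\D,\R^2\times\C).
\]
Here $V_1,V_2\in L^\infty(\D,\R)$ are the traps, $\delta$ is the detuning, $\Omega$ is the Rabi frequency, and $k_0$ is the wave number of the coupling. For $\beta_{11},\beta_{12},\beta_{22}\ge0$, assumption~\ref{A3} follows from H\"older's inequality. Young's inequality gives~\ref{A2} after a sufficiently large constant is added to both traps. We obtain the following statement.

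\begin{conclusion}
Assume \ref{A1}, let $\beta_{11},\beta_{12},\beta_{22}\ge0$, and suppose that all ground states of the spin--orbit coupled energy are quasi-isolated. Consider conforming finite element spaces of fixed degree that approximate $V$, and fix the phase as in Theorem~\ref{thm:exact}. On all sufficiently fine meshes, the discrete ground state energy is the value of the semidefinite program of Section~\ref{sec:relax} at one fixed order. The dimension of its matrices is at most proportional to the number of elements.
\end{conclusion}
No smallness of $k_0$, $\Omega$ or the interaction is required. The immiscible regime $\beta_{12}^2>\beta_{11}\beta_{22}$ is included.

\subsection{Rotation and further symmetries}
For a repulsive rotating condensate in a bounded trap potential, the angular momentum term is of first order. So the energy is again of the form~\eqref{eq:E} after a shift, and the theorems of Section~\ref{sec:relax} apply. In an axially symmetric trap, however, a ground state that breaks the symmetry is not quasi-isolated. The natural hypothesis is then the Morse--Bott condition studied in~\cite{FHT26}. Exactness persists if the discretization respects the symmetry.

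\begin{conclusion}[Compact symmetry groups]
Assume \ref{A1}--\ref{A3}. Let a compact Lie group $\mathsf G$ with Lie algebra $\mathfrak g$ act strongly continuously on $V$ by linear maps that preserve $\|\cdot\|$, $\|\cdot\|_a$ and $E$. Suppose that the ground states form finitely many orbits with smooth orbit maps. Suppose also that, at each ground state $\bfu$, the kernel of the constrained Hessian on $T_{\bfu}\Sph$ is $\mathfrak g\bfu$.

Then there is a subspace $U\subset V$ of finite codimension with the following property. For every family of $\mathsf G$-invariant subspaces $V_h$ that approximate $V$, there is an order $r_*$ such that $E^{(r_*)}(V_h\cap U)=E_{V_h}$ for all small $h$.
\end{conclusion}
\begin{proof}
By the Peter--Weyl theorem, the union of the finite-dimensional invariant subspaces is dense in $V$. Choose such a subspace $Z$ whose $a$-orthogonal projection is injective on $\mathfrak g\bfu$ for one state $\bfu$ in each orbit of ground states. By equivariance, this projection is an immersion of the manifold of ground states. By Sard's theorem, $a(\cdot,\bff)$ is a Morse function on this manifold for almost every $\bff\in Z$. Fix such an $\bff$ and put
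\[
U:=\{\bfv\in V:a(\bfv,\xi\bff)=0\text{ for all }\xi\in\mathfrak g\}.
\]
On every orbit in $V$, a maximizer of $a(\cdot,\bff)$ belongs to $U$. Hence $E_U=E_V$ and $E_{V_h\cap U}=E_{V_h}$.

A ground state $\bfu\in U$ is a critical point of the Morse function. The Hessian of that function at $\bfu$ is $(\xi\bfu,\zeta\bfu)\mapsto-a(\zeta\bfu,\xi\bff)$ for $\xi,\zeta\in\mathfrak g$. Its nondegeneracy means that $\mathfrak g\bfu\cap U=\{\mathbf0\}$. So $\bfu$ is nondegenerate in $U$. Lemma~\ref{lem:mesh} and Proposition~\ref{prop:cert} complete the proof.
\end{proof}
For meshes that break a continuous spatial symmetry of the set of ground states, we do not know whether a fixed order is exact. The uniform error bound of Theorem~\ref{thm:order}(i) still holds in that case.

\end{document}
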